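# Implicit Preconditioning for Optimal Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early-stopped gradient descent on the parametrization $w=u\odot u-v\odot v$ estimates sparse vectors at the minimax rate. With a constant step size, its iteration count is linear in the ratio $\kappa$ of the largest coefficient to the smallest recoverable one. The known way to make this dependence logarithmic gives each coordinate its own data-dependent step size. We show that this preconditioner can be replaced by one sequence of scalar step sizes, some of them negative, drawn at random in advance. Under the restricted isometry property, the resulting method attains the minimax rate in poly-logarithmically many iterations, and matches oracle least squares when the signal is strong. The schedule makes gradient descent store a preconditioner in the products $u_iv_i$. It tolerates inverse poly-logarithmic relative errors in the gradients. Under such errors, we prove that every scalar rule whose steps are too short to flip the sign of a weight needs $\kappa^{\Omega(1/\log\log\kappa)}$ iterations.

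## 1 Introduction

Sparse linear regression asks for a vector $w^\star\in\mathbb R^d$ with $k$ non-zero entries, given an $n\times d$ matrix $X$ and noisy responses $y=Xw^\star+\xi$. Vaškevičius, Kanade and Rebeschini [1] showed that, under the restricted isometry property (RIP), no penalty is needed. It suffices to write $w=u\odot u-v\odot v$, run gradient descent on the squared loss from a small initialization $\alpha$, and stop early.

Their first algorithm uses a constant step size and takes $O(\kappa\log\alpha^{-1})$ iterations. Here $\kappa$ is the largest coefficient divided by the smallest, or by the noise level if that is larger, so it can be of order $\sqrt{n/\log d}$. Their second algorithm inspects the iterates and repeatedly doubles the step sizes of the coordinates that are still small. It takes $O(\log\kappa\log\alpha^{-1})$ iterations, and hence runs in nearly linear time.

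The second algorithm therefore contains an explicit thresholding rule, placed in its preconditioner. This raises a question.

> *Can gradient descent be statistically and computationally optimal when all coordinates share one step size?*

A local calculation suggests that it cannot. For an orthogonal design, the Hessian at the solution found by small steps has eigenvalues proportional to the $|w_i^\star|$. On quadratics with condition number $\kappa$, the best predetermined schedules need order $\sqrt\kappa$ steps.

### 1.1 Our Contributions

We answer the question affirmatively, for step sizes of either sign. We keep the loss, the parametrization and the form of the initialization of [1]. Our schedule depends only on $\alpha$, an upper bound on $\|w^\star\|_\infty$, and random draws. It reaches the minimax rate in $O(\log\kappa\log^2\alpha^{-1})$ iterations. It requires an RIP constant of order $1/\sqrt k$, whereas [1] requires order $1/(\sqrt k\log\kappa)$.

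The local calculation fails because many pairs $(u,v)$ represent the same $w$. Our schedule finds a representation in which $|u_iv_i|$ has the same large order of magnitude on all recovered coordinates and stays tiny off the support. There the fitted part of the problem has a bounded condition number.

The guarantee survives errors in the gradients. As a consequence, one pass of mini-batch gradient descent recovers $w^\star$ from noiseless Gaussian measurements whose number is linear in $k$ up to poly-logarithmic factors. We also prove a lower bound in the same error model: poly-logarithmic running time is impossible unless some step is long enough to flip the sign of a weight.

### 1.2 Related Work

**Sparse Recovery.** Further guarantees for early-stopped reparametrized gradient descent appear in [2, 3], and a rate matching oracle least squares is proved in [2]. To our knowledge, all previous iteration bounds for this problem with a scalar step size are at least linear in $\kappa$. In low-rank matrix estimation, the analogous dependence is also removed by explicit preconditioning [4].

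**Step-Size Schedules.** Chebyshev steps give the rate $\sqrt\kappa$ on quadratics [5], and random steps give it on separable convex functions [6]. On general smooth strongly convex functions, the silver schedule gives about $\kappa^{0.786}$ [7]. This is optimal among deterministic predetermined schedules, even signed ones [8].

We borrow three ideas. Alternating one long step with many short ones exploits a gap in the spectrum [9, 10]. Two steps of opposite sign cancel to first order and leave a useful second-order term [11]. A shared coin that chooses between two thresholds defeats adversarial perturbations, as in randomized agreement protocols [12].

**Layer Imbalance.** Gradient flow conserves $u\odot v$, which determines its implicit bias [13]. The effect of finite steps on this quantity is studied in [14], and [15] steers it through a modified update. Imbalance is known to speed up matrix sensing, where [16] creates it by explicitly rescaling the factors. We create it through scalar step sizes alone, and only on the unknown support.

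## 2 Model and Algorithms

Let $S$ be the support of $w^\star$, with $|S|=k\ge1$, and let $w^\star_{\min}=\min_{i\in S}|w^\star_i|$. Let $w^{\rm LS}$ be the least squares estimator supported on $S$. The symbol $\lesssim$ hides absolute constants.

**Definition 1 (RIP).** The matrix $X/\sqrt n$ satisfies the $(k+1,\delta)$-RIP if $\big|\|Xw\|_2^2/n-\|w\|_2^2\big|\le\delta\|w\|_2^2$ for all $(k+1)$-sparse $w$.

Put $w_t=u_t\odot u_t-v_t\odot v_t$ and $g_t=X^{\mathsf T}(Xw_t-y)/n$. Starting from $u_0=v_0=\alpha\mathbf 1$, we study
$$u_{t+1}=u_t\odot(\mathbf 1-\eta_t\tilde g_t),\qquad v_{t+1}=v_t\odot(\mathbf 1+\eta_t\tilde g_t),\qquad \tilde g_t=g_t+b_t,\tag{1}$$
where $\eta_t\in\mathbb R$ and $b_t$ is an optional error. When $b_t=0$, this is gradient descent on $\frac1{4n}\|X(u\odot u-v\odot v)-y\|_2^2$.

For a single coordinate, write $r=\eta_t\tilde g_{t,i}$ and define its *mass* by $m=u^2+v^2=\sqrt{w^2+4u^2v^2}$. One step gives
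$$w^+=w-r(2m-rw),\qquad u^+v^+=(1-r^2)uv.\tag{2}$$
The mass thus multiplies the coordinate's step size, and $|uv|$ can grow only when $|r|>\sqrt2$.

The schedule takes a bound $W\ge\|w^\star\|_\infty$ and an integer $L$, and sets $\alpha^2=We^{-L}$. We state it for $W=1$. In general, all step sizes are divided by $W$. Let $\theta$ and $h$ be small absolute constants whose reciprocals are integers, and put
$$K=\frac{2000}{\theta h^2},\qquad \mu=e^{KL},\qquad M=L^2\mu,\qquad N=\frac{61KL}{\theta},\qquad \lambda_\ell=\frac{2^{1-\ell}}h.$$
The schedule keeps a scalar $\lambda$, called the *level*, and has three building blocks.

- **Move**$(s)$: take one step of size $s/\lambda$, then $N$ steps of size $1/(30M)$.
- **Pair**$(\beta)$: do Move$(h)$ and Move$(-h-4h^2)$, then multiply $\lambda$ by $e^{2h^2\beta}$.
- **Pump**: do Move$(1/3)$ and Move$(-27/4)$, then multiply $\lambda$ by $\frac{64}9e^{-\theta}$.

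**Algorithm 1.** For $\ell=1,2,\dots$, run the following stage, which begins at level $\lambda_\ell$.

1. *Growth.* Repeat Pair$(0)$ a total of $3L/h^3$ times.
2. *Selection.* Run $L$ rounds. A round consists of $3/h^2$ copies of Pair$(1)$ and $3/h^2$ copies of Pair$(5/4)$, and a fresh fair coin decides which group goes first. After the last round, repeat Pair$(1)$ another $L$ times.
3. *Lift.* Repeat Pump until $\lambda\ge\mu/8$.
4. *Jump.* Draw $U$ uniformly from $[1,2]$. Take one step of size $U\sqrt{M/\lambda^3}$, then $LN$ steps of size $1/(30LM)$. Set $\lambda=e^{15L}$.
5. *Return.* Repeat Pair$(-1)$ until $\lambda=\lambda_{\ell+1}$. In the last pair, choose $\beta\in[-1,0]$ to land exactly.

We call the first step of a move or jump a *long step*, and the short steps that follow it a *cooling run*. The time $T_\ell$ at which stage $\ell$ ends is deterministic.

**Definition 2.** The errors are *admissible at precision* $\zeta$ if each $b_t$ depends only on $\eta_0,\dots,\eta_{t-1}$ and on randomness independent of the schedule, and
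$$\|b_t\|_\infty\le L^{-2}\big(\|(w_t-w^\star)_S\|_\infty+\|(w_t)_{S^c}\|_1+\zeta\big).$$

## 3 Main Results

**Theorem 1.** *There are absolute constants $\theta,h,c,C>0$ with the following property. Let $J\ge1$ be an integer and $\zeta=2^{-J}W$. Suppose that $X/\sqrt n$ satisfies the $(k+1,\delta)$-RIP, that the errors are admissible at precision $\zeta$, and that*
$$\delta\le c/\sqrt k,\qquad \zeta\ge C\|X^{\mathsf T}\xi/n\|_\infty,\qquad L\ge C\log(dW/\zeta).$$
*Then $T_J\le CJL^2$. With probability at least $1-e^{-L/40}$, the following hold at $t=T_J$.*

*(a) $|w_{t,i}-w_i^\star|\le C\zeta$ for $i\in S$, and $|w_{t,i}|\le We^{-L/2}$ for $i\notin S$.*

*(b) $\theta MW\le|u_{t,i}v_{t,i}|\le MW$ whenever $|w_i^\star|>\zeta$.*

*(c) If the gradients are exact and $w^\star_{\min}>\zeta$, then $\|w_t-w^{\rm LS}\|_\infty\le We^{-L/4}$.*

The data are fixed in this statement, so $W$ may be computed from them, for instance by [1, Theorem 2]. The schedule does not use $k$. The bound announced in the introduction corresponds to $J=\log_2\kappa+O(1)$, and part (b) describes the implicit preconditioner.

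**Corollary 1 (Minimax and Oracle Rates).** *Assume the RIP condition of Theorem 1, exact gradients, and independent centered $\sigma^2$-sub-Gaussian noise. Put $\sigma_n=4\sigma\sqrt{\log(2d)/n}$ and suppose $W\ge2C\sigma_n$. Take the largest $J$ with $\zeta\ge C\sigma_n$, and $L=\lceil C\log(dW/\zeta)\rceil$. Then $T_J\lesssim\log^3(dW/\sigma_n)$, and with probability at least $1-e^{-L/40}-1/(8d^3)$,*
$$\|w_{T_J}-w^\star\|_2^2\lesssim k\sigma^2\log(2d)/n.$$
*On the same event, $w^\star_{\min}>2C\sigma_n$ implies $\|w_{T_J}-w^{\rm LS}\|_2^2\lesssim\sigma^2/n$.*

The first bound is the minimax rate when $k\le d^{1-\Omega(1)}$. The second transfers the dimension-free rate $k\sigma^2/n$ of $w^{\rm LS}$ to gradient descent. The total cost is $\widetilde O(nd)$.

**Corollary 2 (One Pass).** *Let the rows of the design be i.i.d. $\mathcal N(0,I)$, with independent $\mathcal N(0,\sigma^2)$ noise. Take $\zeta=2^{-J}W$ and $L\ge C\log(dW/\zeta)$. Compute each gradient on a fresh batch of $\lceil C'L^5(k+\sigma^2/\zeta^2)\rceil$ samples, where $C'$ is a large absolute constant. Then (a) holds with probability at least $1-2e^{-L/40}$, and the total sample size is $O(JL^7(k+\sigma^2/\zeta^2))$.*

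An exact gradient step flips no sign if and only if $|\eta_t|\|g_t\|_\infty\le1$. Algorithm 1 violates this inequality, and the next theorem shows that any algorithm with the guarantee of Theorem 1 must do so.

**Theorem 2.** *Let $0<\gamma\le10^{-4}$ and let $R\ge1$ be an integer. Take $X^{\mathsf T}X/n=I$, $\xi=0$ and $w_i^\star=\gamma^{16i}$ for $i=0,\dots,2R$, so that $\kappa=\gamma^{-32R}$. Let $\alpha^2\le w^\star_{\min}/4$. Suppose that $\tilde g_{t,i}=s_{t,i}g_{t,i}$, where the $s_{t,i}$ are independent and uniform on $[1-\gamma,1+\gamma]$.*

*Consider any rule that chooses $\eta_t\in\mathbb R$ before $s_t$ is drawn and satisfies $|\eta_t|\|g_t\|_\infty\le1$. The rule may be random and adaptive, and it may know $w^\star$. For every $T$,*
$$\mathbb P\Big(\min_{t\le T}\|w_t-w^\star\|_\infty<w^\star_{\min}/2\Big)\le16\,T\,\kappa^{-1/(32\log_2(1/\gamma))}.$$

Take $\gamma=L^{-2}$, and let $R$ be a small constant multiple of $L/\log L$. Then $\log\kappa\asymp L$, and both theorems apply to the same instance, initialization and errors. Algorithm 1 needs $O(\log^3\kappa)$ steps, while every rule covered by Theorem 2 needs $\kappa^{\Omega(1/\log\log\kappa)}$.

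## 4 Proof Sketch

Stage $\ell$ takes every remaining coordinate with $|w_i^\star|>2^{-\ell}$ and *locks* it, meaning that $|u_iv_i|$ becomes of order $M$.

**Locked Coordinates.** These have comparable masses, so a cooling run nearly zeroes their gradients. It barely moves the other coordinates, whose masses are much smaller. The long steps therefore act almost exclusively on the unlocked coordinates.

**Growth and Selection.** Step sizes have no effect on a coordinate whose gradient vanishes. We therefore grow each coordinate with the wrong sign, which keeps it away from its target. Let $x\lambda$ be its size. Up to small errors, Pair$(\beta)$ changes $\log x$ by $2h^2(x(4-3x)-\beta)$.

For $\beta=1$ and $\beta=5/4$, this drift pushes $x$ away from the thresholds $1/3$ and $1/2$, respectively. Correlations in the design could hold a coordinate at one fixed threshold. No coordinate is near both, so each round moves it into an absorbing region with probability at least $1/2$. At the end, every coordinate has $x\approx1$ or $x\approx0$. This prevents intermediate masses, which would make later long steps unstable.

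**Lift and Jump.** For a selected coordinate, the smaller of $u_i^2$ and $v_i^2$ is tiny and varies greatly with $i$. Call it $z\lambda$. The pump has an attracting fixed point near $(x,z)=(1,2\theta/15)$, so it equalizes these values up to a constant factor. One further long step then brings all the selected products to order $M$.

**Accumulated Interference.** Each coordinate has an error comparable to the level in only $O(1)$ stages. Its total influence on the others therefore does not grow with the number of stages. This is why $\log\kappa$ is absent from the RIP condition.

## 5 Further Improvements

**Positive Steps.** We do not know whether Theorem 1 holds with positive step sizes only. A coordinate that grows with the correct sign must pass its own target, and our argument cannot exclude that interference leaves it there, unlocked.

**Sample Complexity.** With full gradients, the condition $\delta\lesssim1/\sqrt k$ requires $n$ to be quadratic in $k$ for random designs, as in [1]. Corollary 2 avoids this, at the price of fresh batches and extra logarithms.

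**Practicality.** Algorithm 1 establishes what scalar steps can achieve, and we do not propose it for practical use. Its constants are very large, the weights and the loss reach a large power of $1/\alpha$, and accuracy is guaranteed only at the ends of stages. We report no simulations.

# Appendix

Appendix A derives Theorem 1 and its corollaries from three propositions. Appendix B proves those propositions, and Appendix C proves Theorem 2.

## A Proof of Theorem 1

### A.1 Set Up

By rescaling, assume $W=1$. Put $H=X^{\mathsf T}X/n-I$, $e=w-w^\star$, $\rho=\tilde g-e$, and
$$\epsilon=\max\Big\{\delta\sqrt k,\ \frac{\|X^{\mathsf T}\xi/n\|_\infty+de^{-L/2}}{\zeta},\ \frac JL\Big\}.$$
We fix $\theta$ first and then $h$, each sufficiently small. After that, the choice of $c$ and $C$ makes $\epsilon$ as small as we wish. Note that $1/L\le\epsilon$ and $\zeta\ge e^{-L}$. Constants in $O(\cdot)$ may depend on $\theta$ and $h$, while those in $O_0(\cdot)$ do not.

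The RIP on $S\cup\{j\}$ gives $\sum_{i\in S}|H_{ji}|\le\delta\sqrt k$ for every $j$, and all entries of $H$ have modulus at most $\delta$. Since $g-e=He-X^{\mathsf T}\xi/n$,
$$\max\{\|g-e\|_\infty,\|\rho\|_\infty\}\le2\epsilon\|e_S\|_\infty+2\|e_{S^c}\|_1+2\epsilon\zeta.\tag{3}$$

**Counting Steps.** The following facts about a stage $\ell\le J$ come directly from the schedule.

- It has at most $4L/h^3$ pairs and $O(L)$ moves. Hence $T_J=O(JL^2)$.
- Its levels lie in $[\lambda_{\ell+1},\mu]$, and selection ends at a level in $[e^{13L}\lambda_\ell,e^{14L}]$. The lift therefore has at least $(K-15)L/2$ pumps.
- The long step of a move has $|\eta|\lambda\le7$, and that of the jump has $\eta\lambda\in[L,6L]$.

The two long steps of a pair have total absolute size at most $3h^22^\ell$. Those of the lift and jump together have total absolute size at most $1$. Consequently,
$$\sum_{\text{long steps of stages }1,\dots,\ell}|\eta_t|\le25\cdot2^\ell L/h.\tag{4}$$

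**Coordinates.** Put $a_i=|w_i^\star|$. Let $(p_i,q_i)=(v_i^2,u_i^2)$ if $w_i^\star>0$, and $(p_i,q_i)=(u_i^2,v_i^2)$ otherwise. Thus $p_i$ is the component of the wrong sign. Dropping the index, write $x=p/\lambda$, $z=q/\lambda$ and $\tau=a/\lambda$. A step of size $s/\lambda$ acts by
$$p^+=p(1-s\phi)^2,\qquad q^+=q(1+s\phi)^2,\qquad \phi=x-z+\tau\pm\rho_i/\lambda.\tag{5}$$

A coordinate of $S$ is *waiting* until it first ends a selection phase with $x\ge2/3$. It is then *selected* until the long step of the next jump has been taken, and *locked* from then on. Let $A$ be the current set of locked coordinates.

A coordinate is *remote* in stage $\ell$ if $a\le2^{-\ell}h/500$. It is then remote in all earlier stages too, and coordinates outside $S$ are always remote. By (4), the long steps of the stages in which a coordinate is remote satisfy $a\sum|\eta_t|\le L/20$.

**Regular States.** The state just before a long step is *regular* if:

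- **(R1)** $\theta M\le|u_iv_i|\le M$ and $|g_i|\le\lambda L^{-3/2}$ for $i\in A$;
- **(R2)** $m_i\le3\lambda$ and $a_i\le h\lambda$ for $i\in S\setminus A$;
- **(R3)** $p_j,q_j\le e^{-L/2}$ for every remote $j$.

In a regular state $\|e_{S^c}\|_1\le\epsilon\zeta$, so (3) and Definition 2 give
$$\|e_S\|_\infty\le4\lambda,\quad \|\rho\|_\infty\le12\epsilon\lambda,\quad \|b\|_\infty\le\frac{6\lambda}{L^2},\quad \|\tilde g\|_\infty\le5\lambda,\quad \|\tilde g_A\|_\infty\le\frac{2\lambda}{L^{3/2}}.\tag{6}$$
We measure the perturbation of coordinate $j$ at a long step $t$ by
$$D_{t,j}=|\eta_t|\big(|\rho_{t,j}|+e^{-L/2}\big)+1/L.$$
For a move that starts in a regular state, $D_{t,j}=O(\epsilon)$.

**The Good Event.** Call a selection round *lucky* for $i\in S$ if its first group has $\beta=1$ when $x\ge2/5$ at the start of the round, and $\beta=5/4$ otherwise. Given the past, this has probability $1/2$. Except with probability $kJ2^{-L}$, every $i\in S$ therefore has a lucky round in every stage $\ell\le J$.

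Next let $\psi(r)=\max\{0,-\log|1-|r||\}$, so that $\log|1\pm r|\ge-\psi(r)$. At the $\ell$th jump, $r_\ell=\eta\tilde g_i$ has the form $Ur^0$, with $r^0$ independent of $U$. We claim that
$$\mathbb E_U\,e^{\psi(Ur^0)/2}\le e^{12|r^0|}.$$
If $|r^0|\le1/4$, this follows from $\psi(Ur^0)\le4|r^0|$. Otherwise, the left side is at most $1+|r^0|^{-1}\int_{-1}^1|s|^{-1/2}ds\le17\le e^3$.

The maximal inequality for non-negative supermartingales now shows that, except with probability $ke^{-L/20}$,
$$\sum_{\ell'\le\ell}\psi(r_{\ell'})\le L/10+24\sum_{\ell'\le\ell}|r_{\ell'}|\qquad\text{for all }i\in S,\ \ell\le J.\tag{7}$$
The two failure probabilities sum to at most $e^{-L/40}$. From now on we assume that neither failure occurs, and the argument is deterministic.

### A.2 The Key Propositions

A cooling run consists of $\omega N$ steps of size $\eta=1/(30\omega M)$, where $\omega\in\{1,L\}$.

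**Proposition 1 (Cooling).** *Suppose that, for some $\Lambda\in[\zeta,10^4\mu]$, a cooling run starts with*

- *$\frac34\theta M\le|u_iv_i|\le M$ and $|g_i|\le7\omega M/L$ for $i\in A$;*
- *$m_i,a_i\le\Lambda$ for $i\in S\setminus A$, and $\sum_{j\notin S}m_j\le\Lambda$.*

*Then $\sum\eta\|\tilde g\|_\infty=O(\omega/L)$ over the run. Each $|u_iv_i|$ is multiplied by a factor in $[1-O(\omega/L^2),1]$, and each mass outside $A$ at most doubles. At the end, $\|g_A\|_\infty=O(\Lambda/L^2)$. With exact gradients, also $\|g_A\|_\infty\le e^{-L}+O(\Lambda^2/M)$.*

Call a time $t\le T_J$ *sound* if every long step taken before $t$ started in a regular state, and every cooling run begun before $t$ satisfied the hypotheses of Proposition 1. Up to a sound time, the cooling run of a move changes each $\log p_j$ and $\log q_j$ by $O(1/L)$. Over all cooling runs together, $\sum\eta\|\tilde g\|_\infty=O(J)=O(\epsilon L)$.

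**Proposition 2 (Total Interference).** *If $t$ is sound, then for every $j$ the sum of $D_{t',j}$ over the long steps $t'<t$ is $O(\epsilon L)$.*

**Proposition 3 (Unlocked Coordinates).** *Let $t$ be sound.*

*(i) If step $t$ is long, then (R2) holds at time $t$.*

*(ii) Suppose step $t-1$ is the long step of a jump. Then at time $t$ the newly locked coordinates have $m_i\le5M$ and $2\theta M\le|u_iv_i|\le M$, and the waiting coordinates have $m_i\le e^{15L}/2$.*

### A.3 Proof of Theorem 1

Time $0$ is sound. We take a sound time $t$ and verify the condition required at $t$. By induction, all times up to $T_J$ are then sound, and the state at $T_J$ is regular.

*Case 1: the cooling run of a move starts at $t$.* By (6), the preceding long step had $|r|\le14L^{-3/2}$ on $A$, where the masses were at most $3M$. It had $|r|\le35$ elsewhere. The masses outside $A$ therefore satisfy the hypotheses of Proposition 1 with $\Lambda=10^4\lambda$. By (2), the locked products changed by a factor $1-O(L^{-3})$, and now $\|e_S\|_\infty=O(ML^{-3/2})$. So (3) gives $\|g_A\|_\infty\le7M/L$.

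*Case 2: the cooling run of a jump starts at $t$.* The long step had $|r|\le12L^{-1/2}$ on the previously locked coordinates. Their products changed by a factor $1-O(1/L)$, and their values $w_i$ by $O(M/\sqrt L)$. The masses outside $S$ grew by a factor of at most $(1+30L)^2$. Together with Proposition 3(ii) and (3), this gives $\|e_S\|_\infty\le6M$ and $\|g_A\|_\infty\le7M$. The hypotheses of Proposition 1 hold with $\omega=L$ and $\Lambda=e^{15L}$.

*Case 3: step $t$ is long.* Each locked product started in $[2\theta M,M]$. It has not increased since, and it has lost a fraction $O(L^{-2})$ per move and $O(1/L)$ per jump. The total loss is $O(J/L)\le1/2$. The preceding cooling run, if there is one, had $\Lambda=O(\lambda)$, so $\|g_A\|_\infty=O(\lambda/L^2)\le\lambda L^{-3/2}$. This proves (R1), and (R2) is Proposition 3(i).

For a remote $j$, each earlier long step has $|\eta\tilde g_j|\le|\eta|a_j+D_{t',j}$. Proposition 2 and the bound on the cooling runs give
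$$\log\max\{p_j,q_j\}\le-L+L/10+O(\epsilon L)\le-L/2,$$
which is (R3).

At time $T_J$ the level is $\zeta/h$. Part (a) follows from (6) and (R3). By (R2), every coordinate with $a_i>\zeta$ is locked, which gives (b).

Under the hypotheses of (c), we have $A=S$, and the last cooling run has $\Lambda=O(1)$. Hence $\|g_S\|_\infty\le2e^{-L}$. Since $g_S=((I+H)(w-w^{\rm LS}))_S$,
$$(1-\epsilon)\|(w-w^{\rm LS})_S\|_\infty\le2e^{-L}+de^{-L/2}.$$
Together with (R3), this proves (c). ∎

### A.4 Proofs of Corollaries

*Corollary 1.* Each column of $X$ has squared norm at most $2n$. A union bound gives $\|X^{\mathsf T}\xi/n\|_\infty\le\sigma_n$, except with probability $2d\exp(-n\sigma_n^2/(4\sigma^2))=1/(8d^3)$. Apply Theorem 1, noting that $\zeta<2C\sigma_n$ and $dW^2e^{-L/2}\le\zeta^2/d\lesssim\sigma^2/n$. ∎

*Corollary 2.* Write the batch gradient as $e_t+b_t$. This is (1) for a noiseless orthogonal design. Given the past, $b_{t,j}$ is an average of $n_0$ independent centered variables with sub-exponential norm $O_0(\|e_t\|_2+\sigma)$, where $n_0\ge L$ is the batch size. Bernstein's inequality [17, Section 2.8] gives
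$$|b_{t,j}|\lesssim(\|e_t\|_2+\sigma)\sqrt{L/n_0}$$
with probability at least $1-2e^{-L}$. Since $\|e\|_2\le\sqrt k\|e_S\|_\infty+\|e_{S^c}\|_1$, this implies the bound in Definition 2. Replace $b_t$ by zero whenever that bound fails. Theorem 1 applies to the modified process, which differs from the original with probability at most $2dT_Je^{-L}\le e^{-L/40}$. ∎

## B Understanding the Schedule

### B.1 Proof of Proposition 1

Write $\Gamma=\|g_A\|_\infty$, with $\Gamma=0$ if $A$ is empty. We argue by induction along the run. Assume that so far the locked products lie in $[\theta M/2,M]$, that $\Gamma\le8\omega M/L$, and that the masses outside $A$ have at most doubled.

Inequality (3) gives $\|e_S\|_\infty\le(1+4\epsilon)\Gamma+O(\Lambda)$, and hence
$$\|\tilde g\|_\infty=O(\Gamma+\Lambda),\qquad \|\tilde g_{A^c}\|_\infty=O(\epsilon\Gamma+\Lambda),\qquad \|b\|_\infty=O\big((\Gamma+\Lambda)/L^2\big).$$
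Since $\Lambda/M=O(L^{-2})$, we get $\eta\|\tilde g\|_\infty=O(1/L)$. For $i\in A$ we also get $|w_i|\le9M$, so $m_i\in[\theta M,10M]$.

By (2), the increment of $w_i$ is $-\vartheta_i\tilde g_i$ for some $\vartheta_i\in[\eta m_i,3\eta m_i]$. On $A$, this means $\vartheta_i\in[\theta/(30\omega),1/\omega]$. The increment of $g$ is $I+H$ times that of $w$, so
$$\Gamma^+\le\Big(1-\frac{\theta}{30\omega}\Big)\Gamma+\frac{\epsilon\Gamma+2\|b\|_\infty}{\omega}+O\Big(\frac{\Lambda(\Gamma+\Lambda)}{\omega M}\Big)\le\Big(1-\frac{\theta}{60\omega}\Big)\Gamma+O\Big(\frac{\Lambda}{\omega L^2}\Big).$$
After $j$ steps, therefore,
$$\Gamma_j\le e^{-\theta j/(60\omega)}\Gamma_0+O(\Lambda/L^2).$$
When $b=0$, the last term improves to $O(\Lambda^2/M)$.

Summing over at most $\omega N$ steps gives
$$\sum\eta\|\tilde g\|_\infty=O(\omega/L),\qquad \sum\eta^2\|\tilde g\|_\infty^2=O(\omega/L^2),\qquad \sum\eta\|\tilde g_{A^c}\|_\infty=O(\epsilon).$$
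The second sum controls the products through (2), and the third controls the masses outside $A$. With the bound on $\Gamma_j$, this closes the induction. The final bounds on $\Gamma$ follow because $7Me^{-\theta N/60}\le e^{-L}/L^2$. ∎

### B.2 Proof of Proposition 2

Suppose a coordinate is unlocked and not remote at some long step of stage $\ell$. Then (R2) at the start of that stage gives $h/500<2^\ell a\le2$. So this can happen in at most $1+\log_2(1000/h)\le1/h$ stages.

Summing over the long steps before $t$, put
$$P=\max_j\sum|\eta||\rho_j|,\qquad Q=\max_{i\in S}\sum|\eta||e_i|.$$
In a regular state, $|\rho_j|\le\sum_{i\in S}|H_{ji}||e_i|+\epsilon\zeta+6\lambda/L^2$. Each stage has $\sum|\eta|\lambda=O(L)$, so (4) gives $P\le\epsilon Q+O(\epsilon L)$.

To bound $Q$, fix $i\in S$ and split the long steps into three groups.

- While $i$ is locked, $|e_i|\le2\lambda L^{-3/2}+|\rho_i|$. These steps contribute at most $O(J)+P$.
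- While $i$ is remote, $|e_i|\le a_i+e^{-L/2}$. These steps contribute $O(L)$, by (4).
- The other steps lie in at most $1/h$ stages and have $|e_i|\le4\lambda$. They contribute $O(L)$.

Thus $Q\le P+O(L)$, and so $P=O(\epsilon L)$. The remaining two terms of $D$ sum to $O(\epsilon L)+O(J)=O(\epsilon L)$. ∎

### B.3 Pairs and Pumps

The next three lemmas concern one coordinate and steps taken before a sound time. For a pair or pump, $D$ denotes the sum of $D_{t,i}$ over its two long steps. A superscript $+$ denotes the value at its end, after the level has changed.

**Lemma B.1 (One Pair).** *If a waiting coordinate starts Pair$(\beta)$ with $x\le2$ and $q\le e^{-L/2}$, then*
$$\begin{aligned}\log(p^+/p)&=2h^2(x+\tau)\big(4-3x+O_0(h)\big)+O(D),\\ \log(q^+/q)&=-2h^2(x+\tau)\big(4-x+O_0(h)\big)+O(D).\end{aligned}\tag{8}$$
*In particular, with $F(x)=x(4-3x)$,*
$$\log(x^+/x)=2h^2\big(F(x)-\beta+O_0(h)\big).\tag{9}$$

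*Proof.* All the multipliers in (5) are $1+O_0(h)$. Omitting $z$ and $\rho$ from $\phi$, and omitting the cooling runs, therefore changes the logarithms by $O(D)$.

With these omissions, the first move has $\phi_0=x+\tau$. The second has
$$\phi_1=x(1-h\phi_0)^2+\tau=\phi_0\big(1-2hx+O_0(h^2)\big).$$
Taking upper signs for $p$ and lower signs for $q$,
$$2\log(1\mp h\phi_0)+2\log\big(1\pm(h+4h^2)\phi_1\big)=2h^2\phi_0\big(\pm(4-2x)-\phi_0+O_0(h)\big).$$
Now use $\tau\le h$, and for (9) take $\epsilon$ small enough that the term $O(D)$ is at most $h^3$ in modulus. ∎

**Lemma B.2 (Selection).** *As long as $q\le e^{-L/2}$ at the start of each pair, pairs preserve each of the conditions $x\le2$ and $x\in[2/3,2]$. A selection phase that starts with $x\le2$ ends with either $|\log x|\le\theta$ or $x\le\theta$.*

*Proof.* By (9), one pair changes $\log x$ by at most $12h^2$. We have $F\le-2$ on $[7/4,2]$ and $F\ge21/16$ on $[2/3,3/4]$. Since $\beta\in[-1,5/4]$, both conditions are preserved. During selection $\beta\ge1$, while $F\le13/16$ on $(0,1/4]$. In that interval, $\log x$ therefore decreases by at least $h^2/4$ per pair.

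Consider the first group of a lucky round, and note that $F(2/5)=28/25$.

- If $x\in[2/5,2/3)$, then $\beta=1$, and $\log x$ rises by at least $h^2/5$ per pair until $x\ge2/3$.
- If $x\in(1/4,2/5)$, then $\beta=5/4$, and $\log x$ falls by at least $h^2/5$ per pair until $x\le1/4$.

The group has $3/h^2$ pairs, and $3/5$ exceeds both $\log(5/3)$ and $\log(8/5)$. So after the last round, $x\in(0,1/4]\cup[2/3,2]$.

If $x\le1/4$, the final $L$ pairs bring it below $\theta$. Otherwise we use $F(x)-1=(3x-1)(1-x)$. For $h$ small relative to $\theta$, each pair reduces $|\log x|$ by at least $\theta h^2/2$ when $|\log x|\ge\theta/2$, and leaves it at most $\theta$ otherwise. Since $L$ is large, the phase ends with $|\log x|\le\theta$. ∎

**Lemma B.3 (Lift).** *During a lift, pumps preserve the region $|\log x|\le6\theta/5$, $0<z\le\theta/4$. Within this region, they preserve $z\ge\theta/50$, and $z^+\ge e^{\theta/8}z$ whenever $z\le\theta/40$.*

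*Proof.* During a lift $\tau\le e^{-13L}$. The effects of $\tau$, $\rho$ and cooling are therefore $O(\epsilon)$, which we make at most $\theta^2$. Put $\chi=\log x$. By (5), the first move produces
$$x_1=\tfrac49\big(1+z+O_0(\theta^2)\big),\qquad z_1=\tfrac{16}9z\big(1+\tfrac12(\chi-z)+O_0(\theta^2)\big).$$
So $\frac{27}4(x_1-z_1)=3-9z+O_0(\theta^2)$. The second move multiplies $p$ by $(4-9z+O_0(\theta^2))^2$ and $q$ by $(2-9z+O_0(\theta^2))^2$. After the change of level,
$$\chi^+=\theta-\tfrac72z+O_0(\theta^2),\qquad \log(z^+/z)=\theta+\tfrac12\chi-\tfrac{19}2z+O_0(\theta^2).$$
The first formula gives $|\chi^+|\le6\theta/5$. The second expression has modulus at most $3\theta$. It is negative for $z\ge\theta/5$, and at least $\theta/8$ for $z\le\theta/40$. For small $\theta$, these facts give all the claims. ∎

### B.4 Proof of Proposition 3

Fix $i\in S$ and follow it up to time $t$. We first show by induction that, while it is waiting, at the start and end of every pair
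$$x\le2,\qquad p\ge e^{-2L},\qquad e^{-121L/h^2}\le q\le e^{-L/2}.\tag{10}$$
These bounds hold initially.

*Waiting through a lift and a jump.* By Lemma B.2, the coordinate enters the lift with $x+z+\tau\le2\theta$. Both moves of a pump then have $|s\phi|\le1/20$. So $p$ and $q$ at most double, while the level grows by a factor of at least $7$. It follows that $x+z+\tau$ at least halves in every pump.

A pump changes $\log p$ and $\log q$ by $O(x+z+\tau+D)$. Over one lift, the absolute changes thus sum to $O(1)+O(\sum D)$. At the long step $t'$ of the jump, $|r|\le6L2^{-L}+D_{t',i}\le2D_{t',i}$.

Now sum over all the lifts and jumps through which the coordinate waits, including their cooling runs. By Proposition 2 and (7), the increases of each of $\log p$ and $\log q$ total $O(\epsilon L)$. The decreases total at most $L/5+O(\epsilon L)$.

In particular, just after the long step of a jump,
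$$m_i\le2\theta e^{14L+O(\epsilon L)}\le e^{15L}/2.$$
This is the claim in (ii) about waiting coordinates. By Proposition 1, the return phase then starts with $x\le1$. With Lemma B.2, this maintains $x\le2$.

*The bounds on $p$ and $q$.* By (8), a pair increases $\log q$ by at most $O(D)$. Hence $\log q\le-L+O(\epsilon L)\le-L/2$.

A pair that starts with $x>1$ ends with $p\ge\lambda/2\ge e^{-L}$. Any other pair decreases $\log p$ by at most $O(D)$. Counting from the last pair of the first kind, or from time $0$, gives $\log p\ge-L-L/5-O(\epsilon L)\ge-2L$.

A pair decreases $\log q$ by at most $10h^2(x+\tau)+O(D)$. Over the stages in which the coordinate is remote, the terms $10h^2(x+\tau)$ sum to at most $L$, by (4) and (R3). There are at most $1/h$ other stages, as shown in Section B.2. They contribute at most $30h^2\cdot4L/h^4=120L/h^2$. Adding the initial value and the remaining losses gives $\log q\ge-121L/h^2$, which completes (10).

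*Large coordinates are selected.* Suppose the coordinate is waiting at the start of stage $\ell$, and $a>2^{-\ell}$. During growth, $\tau>h/2$. By (8), each pair raises $\log x$ by at least $h^3$ while $x\le2/3$. By (10), the phase starts with $\log x\ge-3L$. So $x$ reaches $2/3$ within the $3L/h^3$ pairs, and Lemma B.2 shows that the coordinate is selected.

Every coordinate still waiting after this selection therefore has $a\le2^{-\ell}=h\lambda_{\ell+1}$. Since initially $a\le1=h\lambda_1$, we obtain $a\le h\lambda$ for all unlocked coordinates throughout.

*Selected coordinates.* By Lemma B.2 and (10), a selected coordinate enters the lift with $|\log x|\le\theta$ and $e^{-122L/h^2}\le z\le\theta/4$. The lift has at least $(K-15)L/2\ge976L/(\theta h^2)$ pumps. By Lemma B.3, it ends with $x\in[0.99,1.01]$ and $z\in[\theta/50,\theta/4]$.

At the jump, $\phi\in[0.99,1.01]$ and $s=U\sqrt{M/\lambda}\ge L$. Both multipliers in (5) thus lie in $[0.9,4.4]\,M/\lambda$. Afterwards $m_i\le5M$ and
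$$2\theta M\le\tfrac18\sqrt\theta\,M\le\sqrt{pq}\le3\sqrt\theta\,M\le M.$$
Since $\sqrt{pq}=|u_iv_i|$, this finishes (ii).

Finally, the estimates above give $m_i\le3\lambda$ before every long step. Between the two moves of a pair, this holds because the multipliers are $1+O_0(h)$. Between the two moves of a pump, a selected coordinate has $x_1+z_1\le1$, and a waiting one has $x+z\le4\theta$. This proves (i). ∎

## C Proof of Theorem 2

Put $B=\gamma^{-16}$ and $\nu=\log(1/\gamma)\ge9$. The claimed bound equals $16T2^{-R}$, so we may assume $T\le2^R$.

**One Coordinate.** Fix a coordinate with target $a$ and error $e=w-a$, which is also its exact gradient. Every step has $|r|\le1+\gamma$. By (2), $|uv|\le\alpha^2$ at all times, so $|w|\le m\le|e|+2a$. Define
$$\Phi(e)=\log\min\{2|e|/a,\,1\}.$$
This is initially zero and never positive. It is a non-decreasing, $1$-Lipschitz function of $\log|e|$.

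Condition on the past and on $\eta$. By (2), the next error is
$$f(s)=e-2m\eta es+w\eta^2e^2s^2,$$
where $s$ is uniform on $[1-\gamma,1+\gamma]$. In particular, the errors are almost surely non-zero.

The Remez inequality [18, Section 5.1] implies that $\max_I|f|\le(4|I|/|E|)^2\sup_E|f|$ for a polynomial of degree at most two and a subset $E$ of positive measure in an interval $I$. Apply it with $I=[1-\gamma,1+\gamma]$ and with $I=[0,1+\gamma]$. For $\varrho>0$, this gives
$$\mathbb P\big(|f(s)|<\varrho|f(1)|\big)\le4\sqrt\varrho,\qquad \mathbb P\big(|f(s)|<\varrho|e|\big)\le4\sqrt\varrho/\gamma.\tag{11}$$
Integrating these tails yields $\mathbb E\log^+|f(1)/f(s)|\le5$ and $\mathbb E\log^+|e/f(s)|\le2\nu+5$.

Write $\Delta=\mathbb E\,\Phi(f(s))-\Phi(e)$ and $\chi=|\eta|a$. We need three bounds.

1. *For every step, $\Delta\ge-3\nu$.* This follows from the second expectation above.

2. *If $\chi\ge\sqrt B$, then $\Delta\ge7\nu$.* The restriction on $\eta$ gives $|e|\le a/\sqrt B$, so $m\ge a/2$. Hence $|f(1)|\ge(|\eta|m-1)|e|\ge\sqrt B|e|/4$. The last quantity is at most $a/4$, so the truncation in $\Phi$ does not affect it. Therefore $\Delta\ge\log(\sqrt B/4)-5\ge7\nu$.

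3. *If $0<\chi\le B^{-1/2}$, then $\Delta\ge-8\chi^{1/4}/\gamma$.* When $|e|\le a/\sqrt\chi$, we have $|f(s)-e|\le4|\eta|m|e|\le8\sqrt\chi\,|e|$. So $\Delta\ge-16\sqrt\chi$, which suffices. When $|e|>a/\sqrt\chi$, (11) gives
$$-\Delta=\int_0^\infty\mathbb P\big(|f(s)|<\tfrac a2\exp(-t)\big)\,dt\le8\chi^{1/4}/\gamma.$$

**All Coordinates.** Let $\Psi=\sum_{i=0}^{2R}2^i\Phi_i$. For $\eta\ne0$, let $j$ be the integer with $B^{j-1/2}\le|\eta|<B^{j+1/2}$. We use the second bound for the coordinates $i<j$, the first for $i=j$, and the third for $i>j$. The last group contributes at least
$$-2^j\sum_{l\ge1}8\cdot2^l\gamma^{4l-3}\ge-2^j.$$
The conditional expected increment of $\Psi$ is therefore at least

- $-4\nu$, if $j\le0$;
- $2^j(\frac72\nu-3\nu-1)\ge2^{j-2}\nu$, if $1\le j\le2R$;
- $7\nu\,2^{2R}$, if $j>2R$.

In all cases, including $\eta=0$, it is at least $-4\nu+2^{R-2}\nu\,\mathbf 1\{|\eta|\ge B^R\}$. Since $\Psi_0=0$ and $\Psi_T\le0$, summing over the steps gives
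$$\mathbb P\big(|\eta_t|\ge B^R\text{ for some }t<T\big)\le16T2^{-R}.$$

Suppose that no such step occurs, and consider the smallest coordinate, for which $a=B^{-2R}$. While $u^2,v^2\le a/2$, each step has $|r|\le2B^{-R}$. By induction, up to time $T$,
$$\max\{u^2,v^2\}\le\alpha^2\exp(4TB^{-R})\le2\alpha^2\le a/2.$$
The error of this coordinate thus stays at least $w^\star_{\min}/2$. ∎
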